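\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Bilinear quadratic output systems and the limits of projection}
\author{Claude}
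\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation of a bilinear system with quadratic outputs is a projection, whichever Gramians are used. We study how many states a projection needs when the input-output map has a stable realization of order $r$. Consider a stable system whose Gramians exist and whose quadratic output matrices are positive semidefinite, with common kernel contained in that of the linear output. We prove that at most $\binom{r+d}{d}-1$ of its standard Hankel singular values are nonzero. Here $d\le r$ is the length of the longest chain of additive resonances among the poles of the small realization. For every fixed $d\ge4$, we construct such systems for which every exact projection has order $\Omega(r^d)$. Thus no choice of Gramians improves the worst case by more than a factor depending on $d$. In terms of $r$ alone, the worst case lies between $2^{\Omega(\sqrt r)}$ and $4^r$. For the same systems, a projection needs order $\Omega(r^{d/2})$ to attain a worst-case relative output error of $1/(8d^{5/2})$ in the maximum norm. If the output matrix may have one negative eigenvalue, the order needed by an exact projection is unbounded already for $r=6$.
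\end{abstract}

\noindent\textbf{Key words.} Model order reduction, balanced truncation, bilinear systems, quadratic outputs, minimal realization, sums of squares

\smallskip
\noindent\textbf{MSC codes.} 93B11, 93B20, 93C10, 14P10, 90C22

\section{Introduction}
A bilinear quadratic output (BQO) system $\cS$ of order $n$ is given by
\begin{subequations}\label{eq:bqo}
\begin{align}
\dot x(t)&=Ax(t)+\sum_{k=1}^mN_kx(t)u_k(t)+Bu(t),\qquad x(0)=0,\label{eq:state}\\
y(t)&=Cx(t)+\bigl[x(t)^TM_1x(t),\dots,x(t)^TM_px(t)\bigr]^T,
\end{align}
\end{subequations}
with $A,N_k,M_j\in\R^{n\times n}$, $M_j=M_j^T$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. It is \emph{stable} if the spectrum $\sigma(A)$ lies in the open left half-plane. In the single-input single-output (SISO) case we write $N$ and $M$ for $N_1$ and $M_1$. Two systems are \emph{equivalent} if they produce the same output for every piecewise continuous input.

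Reduced models are usually obtained by \emph{projection}. One chooses $V,W\in\R^{n\times\rho}$ with $W^TV=I$ and sets
\begin{equation}\label{eq:proj}
\hat A=W^TAV,\quad \hat N_k=W^TN_kV,\quad \hat B=W^TB,\quad \hat C=CV,\quad \hat M_j=V^TM_jV.
\end{equation}
A projection is \emph{exact} if it is equivalent to $\cS$. We denote the least order of an exact projection by $\pi(\cS)$. The projected system need not be stable.

Fa\ss bender, Gugercin and Peters \cite{FGP25}, extending work of Padhi \cite{Pad24}, compute $V$ and $W$ by balanced truncation (BT). They pair a reachability Gramian $P$ with a standard, an alternative or a mixed observability Gramian, denoted by $Q^S$, $Q^A$ and $Q^M$. They also consider truncated and rescaled versions, and they leave open how the parameters of $Q^M$ should be chosen. The justification of the method is that states in the kernels of the Gramians can be discarded \cite[Theorem 6.1]{FGP25}. Their subsequent $\mathcal H_2$ method \cite{FGP26} has the form \eqref{eq:proj} as well. This raises two questions. If $\cS$ is equivalent to a BQO system of order $r$, how many states remain once the kernels are discarded? How much could better Gramians, or any other choice of $V$ and $W$, gain?

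For the classical subclasses, projection costs little. Every lower-order strictly proper transfer function is a projection of a given minimal linear SISO system \cite{GVV03}. A bilinear system, where all $M_j=0$, can be projected onto a minimal bilinear realization \cite{DIR74}. Adjoining the products $x_ix_j$ to the state turns a BQO system of order $r$ into a bilinear system of order $r(r+3)/2$. Hence $\pi(\cS)\le r(r+3)/2$ for bilinear $\cS$. We know of no earlier upper bound, and of no superquadratic lower bound, when quadratic outputs are present.

We answer both questions for stable systems with existing Gramians and \emph{semidefinite output}. This means that all $M_j\ge0$ and $\ker(M_1+\dots+M_p)\subseteq\ker C$. The condition holds for energies and mean squares, and for the outputs in all numerical examples of \cite{FGP25}. Suppose that the realization of order $r$ is stable and has resonance length $d$ (Definition \ref{def:res}). Then BT with $P$ and $Q^S$ is exact at an order below $\binom{r+d}{d}$ (Theorem \ref{thm:upper}). For $d\ge4$ and $r\ge22d^2$, there are such systems with
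\[
\pi(\cS)\ge\bigl\lfloor r/(22d^2)\bigr\rfloor^d
\]
(Corollary \ref{cor:main}). So the exponent $d$ cannot be improved by any projection method, and $\pi(\cS)$ can be exponential in $\sqrt r$. The square root of this lower bound remains valid if a relative output error of $1/(8d^{5/2})$ in the maximum norm is allowed for every input (Theorem \ref{thm:robust}). Without semidefiniteness, $\pi(\cS)$ is not bounded by any function of $r$ (Theorem \ref{thm:indef}).

The lower bounds use only two properties of \eqref{eq:proj}: it preserves $C=0$, and it cannot increase the number of negative eigenvalues of $M$. That a positivity constraint can cost many states is known for positive linear systems \cite{BF04} and for purifications of quantum states \cite{DSPC13}. Our construction starts from the sum-of-squares degree bounds of Grigoriev \cite{Gri01}, Laurent \cite{Lau03}, and Fawzi, Saunderson and Parrilo \cite{FSP16}. The idea of turning a degree bound into a size bound by planting many copies of one instance is taken from work on semidefinite lifts and proof complexity \cite{LRS15,LN17}. Counting the frequencies in a sum of squares is related to equivariant lifts \cite{FSP15}. The upper bound uses the Lie-algebraic view of bilinear systems, as in \cite{Bro72,Cro81}.

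Section \ref{sec:pre} collects the tools for comparing two realizations. Section \ref{sec:upper} bounds the number of Hankel singular values. Section \ref{sec:lower} contains the lower bounds for semidefinite outputs, and Section \ref{sec:indef} treats indefinite outputs.

\section{Preliminaries}\label{sec:pre}
We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_\infty$ for the supremum norm on $[0,\infty)$. Multi-index notation is used for monomials and for ordered products of matrices.

\subsection{Two systems with a common input}\label{sec:lie}
Consider two state equations \eqref{eq:state} with states $x$ and $x'$ and the same input. The vector $w=(1,x,x')$ satisfies $\dot w=(\bA+\sum_ku_k\bN_k)w$ and starts at the first unit vector $\be$, where
\[
\bA=\begin{bmatrix}0&0&0\\0&A&0\\0&0&A'\end{bmatrix},\qquad
\bN_k=\begin{bmatrix}0&0&0\\b_k&N_k&0\\b_k'&0&N_k'\end{bmatrix},
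\]
and $b_k,b_k'$ are the columns of $B,B'$. For any vector $w$, let $x(w)$ and $x'(w)$ denote its second and third blocks. Let $\g$ be the real Lie algebra generated by $\bA$ and the $\bN_k$. Its elements have the same zero blocks as $\bN_k$. The following fact is standard.

\begin{lemma}\label{lem:orbit}
A polynomial $F(w)$ that vanishes along all trajectories also vanishes at $e^{X_1}\cdots e^{X_q}\be$ for all $X_1,\dots,X_q\in\g$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be the group generated by the matrices $e^{tX}$ with $t\in\R$ and $X=\bA+\sum_ku_k\bN_k$, $u\in\R^m$. Piecewise constant inputs and analyticity in the switching times show that $F$ vanishes on $\Gamma\be$. Let $\mathcal F$ be the space of polynomials of degree at most $\deg F$ that vanish on $\Gamma\be$. It is invariant under composition with $\Gamma$. Hence it is invariant under $(D_XG)(w)=\nabla G(w)Xw$ for the above $X$. The matrices $X$ with $D_X\mathcal F\subseteq\mathcal F$ form a Lie algebra, which therefore contains $\g$. Since $G\circ e^X=e^{D_X}G$, we obtain $F\circ e^{X_1}\circ\dots\circ e^{X_q}\in\mathcal F$. Now evaluate at $\be$.
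\end{proof}

Let $E_\mu$ be the generalized eigenspace of $\bA$ for $\mu\in\mathbb C$. Let $\g_\mu$ be that of $X\mapsto\bA X-X\bA$ on the complexification of $\g$. Then
\begin{equation}\label{eq:shift}
\be\in E_0,\qquad \g_\mu E_\nu\subseteq E_{\mu+\nu},\qquad \overline{\g_\mu}=\g_{\bar\mu}.
\end{equation}
In particular, the elements of $\g_\mu+\g_{\bar\mu}$ are nilpotent if $\re\mu<0$. The block structure gives one more consequence. For $X_i\in\g_{\mu_i}$,
\begin{equation}\label{eq:chain}
x'(X_q\cdots X_1\be)\ne0\quad\Longrightarrow\quad\mu_1+\dots+\mu_j\in\sigma(A')\quad\text{for }j=1,\dots,q.
\end{equation}
Indeed, $X_j\cdots X_1\be$ has first entry zero. If its third block were zero, the third block would remain zero under the other factors.

\subsection{Polynomial outputs of linear filters}\label{sec:filter}
By a \emph{filter} we mean a system $\dot z_i=\lambda_iz_i+u$, $z_i(0)=0$, with a scalar input. The $\lambda_i$ are distinct, have negative real parts, and form a set closed under conjugation. Conjugate poles have conjugate states, and we regard the state space as a real vector space.

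Take a finite set of monomials in $z$ that is closed under divisors and conjugation. We have
\[
\frac{d}{dt}z^a=(a\cdot\lambda)z^a+u\sum_i\frac{\partial z^a}{\partial z_i}.
\]
After passing to real and imaginary parts, the nonconstant monomials in the set are thus the states of a stable equation \eqref{eq:state} with poles $a\cdot\lambda$. This is Carleman bilinearization \cite{Rug81}, which is exact here. If a real polynomial $f$ is a quadratic form in these states, we obtain a stable SISO BQO system with $C=0$ and output $f(z(t))$. We call it a \emph{monomial realization} of $f$.

The matrix $A$ preserves the degree and $N$ lowers it. Therefore the series defining the Gramians in \cite{FGP25} terminate, and all Gramians exist. The next lemma is a converse of this construction.

\begin{lemma}\label{lem:subst}
Let $f$ be a real polynomial on the state space of a filter. Suppose that a BQO system of order $\rho$ with $\hat C=0$ has the output $f(z(t))$ for every input. Then there is a polynomial map $\psi(z)=\sum_ac_az^a$ with values in $\R^\rho$ such that
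\[
f=\psi^T\hat M\psi,\qquad\psi(0)=0,\qquad\deg\psi\le\rho,
\]
and $c_a\ne0$ only if $a\cdot\lambda\in\sigma(\hat A)$.
\end{lemma}
\begin{proof}
Apply Section \ref{sec:lie} with the filter as the first system and the BQO system as the second. Let $X_i$ be the component of $\bN$ in $\g_{\lambda_i}$. On the coordinates $(1,z)$, the matrix $\bN$ is the sum of the generators of the translations of the $z_i$. The $i$th generator is an eigenvector of $X\mapsto\bA X-X\bA$ for $\lambda_i$. Hence $X_i$ acts on these coordinates as that generator.

Take one factor $\exp(z_iX_i)$ for each real pole and one factor $\exp(z_iX_i+\bar z_i\bar X_i)$ for each conjugate pair. The exponents are nilpotent elements of $\g$. The product of the factors, in a fixed order, maps $\be$ to $(1,z,\psi(z))$ with a polynomial $\psi$ and $\psi(0)=0$. Lemma \ref{lem:orbit} gives $f=\psi^T\hat M\psi$.

The coefficient $c_a$ is a linear combination of vectors $x'(X_{i_q}\cdots X_{i_1}\be)$ in which $X_i$ occurs $a_i$ times. If $c_a\ne0$, then \eqref{eq:chain} yields $|a|$ eigenvalues of $\hat A$ with distinct real parts, the last of which is $a\cdot\lambda$. In particular, $|a|\le\rho$.
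\end{proof}

\section{The number of Hankel singular values}\label{sec:upper}
We recall BT from \cite[Algorithm 6.1]{FGP25}. Factor $P=UU^T$ and $Q^S=LL^T$. The Hankel singular values (HSVs) are the singular values of $U^TL$. If $Z_1\Sigma_1Y_1^T$ is the retained part of its singular value decomposition, then $V=UZ_1\Sigma_1^{-1/2}$ and $W=LY_1\Sigma_1^{-1/2}$. Let $h(\cS)$ be the number of nonzero HSVs.

Call a subspace invariant if it is invariant under $A$ and all $N_k$. Let $\cR$ be the smallest invariant subspace containing the range of $B$. Let $\cU$ be the largest invariant subspace contained in $\ker C$ and in all $\ker M_j$.

\begin{lemma}\label{lem:bt}
Let $\cS$ be stable and let $P$ and $Q^S$ exist. Then BT of order $h(\cS)$ is exact, and $h(\cS)\le\dim\bigl(\cR/(\cR\cap\cU)\bigr)$.
\end{lemma}
\begin{proof}
By \cite[Section 3]{FGP25}, $P$ is a sum of integrals of matrices $vv^T$, where $v$ runs through the columns of the products $e^{At_i}N_{k_{i-1}}\cdots N_{k_1}e^{At_1}B$. So its range is $\cR$. The Gramian $Q^S$ is formed in the same way from $A^T$ and the $N_k^T$, with $C^T$ and the vectors $M_jv$ in place of $B$. So $\cK=\ker Q^S$ is the largest invariant subspace on which $Cx=0$ and $v^TM_jx=0$ for all $v\in\cR$ and all $j$. Hence $\cU\subseteq\cK$, and $h(\cS)=\operatorname{rank}L^TU=\dim\bigl(\cR/(\cR\cap\cK)\bigr)$ gives the inequality.

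If all nonzero HSVs are kept, then $VW^TU=UZ_1Z_1^T$ and $L^TU(I-Z_1Z_1^T)=0$. Thus $x-VW^Tx\in\cR\cap\cK$ for $x\in\cR$. This subspace is invariant and is annihilated by $W^T$. It follows that $\hat x=W^Tx$ solves the reduced state equation. The description of $\cK$ shows that $x$ and $V\hat x$ give the same output.
\end{proof}

The bound on $h(\cS)$ depends on the poles of the small realization through the following quantity.

\begin{definition}[Resonance length]\label{def:res}
The \emph{resonance length} of a stable system with state matrix $A'$ is the largest $d$ for which there are $\mu_1,\dots,\mu_d\in\sigma(A')$, not necessarily distinct, with $\mu_1+\dots+\mu_j\in\sigma(A')$ for all $j\le d$.
\end{definition}

The partial sums have distinct real parts, so $d$ is at most the order. It is also at most the ratio of the largest to the smallest decay rate $|\re\mu|$. It equals one if no pole is the sum of two poles.

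\begin{theorem}\label{thm:upper}
Let $\cS$ be a stable BQO system with semidefinite output for which $P$ and $Q^S$ exist. Suppose that $\cS$ is equivalent to a stable BQO system $\cS'$ of order $r$ and resonance length $d$. Then
\[
\pi(\cS)\le h(\cS)\le\binom{r+d}{d}-1<4^r.
\]
\end{theorem}
\begin{proof}
We use Section \ref{sec:lie} for $\cS$ and $\cS'$, and first choose a basis of $\g$. The algebra is the direct sum of the real spaces $\g\cap(\g_\mu+\g_{\bar\mu})$, one for each set $\{\mu,\bar\mu\}$. If $\re\mu\ge0$, every element $X$ of this space annihilates $\be$. This is because $X\be\in E_\mu+E_{\bar\mu}$ has first entry zero, while $A$ and $A'$ are stable.

If $\re\mu<0$, choose a basis of the kernel of $X\mapsto x'(X\be)$ on this space and extend it to a basis of the space. Collect all kernel vectors as $Y_1,\dots,Y_q$ and all added vectors as $X_1,\dots,X_l$. The vectors $x'(X_i\be)\in\R^r$ are linearly independent, so $l\le r$. The numbers $\mu,\bar\mu$ belonging to each $X_i$ are eigenvalues of $A'$.

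Order the basis as the $X_i$, then the $Y_i$, then the elements with $\re\mu\ge0$. By the Poincar\'e--Birkhoff--Witt theorem, every product of elements of $\g$ is a linear combination of ordered products. Consequently,
\begin{equation}\label{eq:span}
\cR=\operatorname{span}\{x(X^aY^b\be):(a,b)\ne0\}.
\end{equation}
Since the $X_i$ and $Y_i$ are nilpotent,
\[
\Phi(t,s)=e^{t_1X_1}\cdots e^{t_lX_l}e^{s_1Y_1}\cdots e^{s_qY_q}\be=\sum_{a,b}\frac{t^as^b}{a!\,b!}X^aY^b\be
\]
is a polynomial. Its block $x'(\Phi)$ does not depend on $s$, because $x'(Y_i\be)=0$. Splitting each $X_i$ into its components in $\g_\mu$ and $\g_{\bar\mu}$ and applying \eqref{eq:chain}, we see that $x'(\Phi)$ has degree at most $d$ in $t$.

Next we use semidefiniteness. Put $M=M_1+\dots+M_p$. The rows of $C$ lie in the row space of $M$. Hence there is a vector $c$ with
\[
y_1+\dots+y_p=\norm{M^{1/2}x+c}^2-\norm{c}^2.
\]
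Let $\gamma$ be any product of exponentials of elements of $\g$. By equivalence and Lemma \ref{lem:orbit}, $\norm{M^{1/2}x(\gamma\Phi)+c}^2$ is a polynomial of degree at most two in $x'(\gamma\Phi)$, and $x'(\gamma\Phi)$ is an affine function of $x'(\Phi)$. This sum of squares is therefore independent of $s$ and has degree at most $2d$ in $t$. Leading forms cannot cancel in a sum of squares of real polynomials. So $M^{1/2}x(\gamma\Phi)$ is independent of $s$ and has degree at most $d$ in $t$. In other words,
\[
Mx(\gamma X^aY^b\be)=0\qquad\text{whenever }b\ne0\text{ or }|a|>d.
\]

Fix such a pair $(a,b)$. The vector $v=X^aY^b\be$ has first entry zero. Take for $\gamma$ a product of factors $e^{\tau_i\bA}$ and $e^{\tau_i\bN_k}$, and differentiate with respect to every $\tau_i$ at zero. This gives $MRx(v)=0$ for every product $R$ of the matrices $A$ and $N_k$. As $\ker M$ is contained in $\ker C$ and in all $\ker M_j$, we conclude that $x(v)\in\cU$.

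By \eqref{eq:span}, $\cR/(\cR\cap\cU)$ is now spanned by the vectors $x(X^a\be)$ with $1\le|a|\le d$. There are at most $\binom{r+d}{d}-1$ of them. Lemma \ref{lem:bt} and $d\le r$ complete the proof.
\end{proof}

\begin{remark}
The bound does not depend on $n$, $m$ or $p$, and the output of $\cS'$ need not be semidefinite. For $d=1$ it gives $h(\cS)\le r$. Thus, under the assumptions of the theorem, BT finds a minimal BQO realization whenever some minimal realization is stable and has no pole that is the sum of two poles.
\end{remark}

\section{Lower bounds for semidefinite outputs}\label{sec:lower}
Fix integers $d\ge4$ and $\ell\ge1$, and put $K=2d-1$. We construct a polynomial that is a quadratic form in few monomials and is also a sum of squares, but only of polynomials that together contain many monomials.

\subsection{A quadratic polynomial on the cube}
For $s\in\R^K$, let
\[
q(s)=\sum_{a\ne b}s_as_b+K-\tfrac12,
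\]
where the sum runs over ordered pairs. On the cube $\{\pm1\}^K$ we have $q=(s_1+\dots+s_K)^2-\frac12$. Since $K$ is odd and $q$ is multilinear, $\frac12\le q\le K^2$ on $[-1,1]^K$. For $S\subseteq\{1,\dots,K\}$, write $s^S=\prod_{a\in S}s_a$. We need two known results.

\begin{theorem}[{\cite[Theorem 2]{FSP16}}]\label{thm:fsp}
Every quadratic form that is nonnegative on $\{\pm1\}^K$ agrees there with a sum of squares of multilinear polynomials of degree at most $\lceil K/2\rceil=d$.
\end{theorem}

\begin{theorem}[{\cite{Gri01}, \cite[Theorem 6]{Lau03}; see also \cite[Theorem 1.4]{KM22}}]\label{thm:gl}
Define a linear functional $\cL$ on the real functions on $\{\pm1\}^K$ by $\cL(s^S)=0$ for odd $|S|$, and by
\[
\cL(s^S)=\alpha_j:=(-1)^j\prod_{i=1}^j\frac{2i-1}{K-2i+1}\qquad\text{for }|S|=2j.
\]
Then $\cL(g^2)\ge0$ for every real polynomial $g$ of degree at most $d-1$.
\end{theorem}

\begin{lemma}\label{lem:cube}
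If $H$ is a sum of squares of real polynomials of degree at most $d-1$, then $|H-q|\ge1/(2\sqrt d)$ at some point of the cube.
\end{lemma}
\begin{proof}
We have $\cL(q)=-\frac12$, so $\cL(H-q)\ge\frac12$. For $0\le j\le d-1$,
\[
\binom{K}{2j}\alpha_j^2=\prod_{i=1}^j\Bigl(1+\frac1{2(d-i)}\Bigr)\Bigl(1-\frac1{2i}\Bigr)
\le\prod_{i=1}^j\Bigl(1+\frac1{2i}\Bigr)\Bigl(1-\frac1{2i}\Bigr)\le1,
\]
where we used $d-i\ge j+1-i$ and reordered the factors. Hence $\sum_S\cL(s^S)^2\le d$. The Cauchy--Schwarz inequality and Parseval's identity give $\cL(H-q)\le\sqrt d\,\max|H-q|$.
\end{proof}

\subsection{Construction of the systems}
We use indices $v=(a,i)$ with $1\le a\le K$ and $1\le i\le\ell$. Indices with the same $a$ form a \emph{block}. A \emph{selection} is a set $T=\{v_1,\dots,v_K\}$ with $v_a$ in block $a$. There are $\ell^K$ selections.

Choose $\omega_v>0$ such that these numbers and $2\pi$ are linearly independent over $\mathbb Q$. For $\Omega>0$, consider the filter
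\begin{equation}\label{eq:osc}
\dot z_0=-z_0+u,\qquad\dot z_v=(-1+\ii\Omega\omega_v)z_v+u,
\end{equation}
together with the conjugate states $\bar z_v$. Put $Z_a=\sum_iz_{(a,i)}$. Let $\cG$ consist of the quadratic forms $\sum_i|z_{(a,i)}|^2-z_0^2$, one for each block, and the forms $z_v\bar z_w$ for distinct $v,w$ in the same block. Define two real forms of degree $2d$ by
\begin{align*}
f_0&=z_0^{2d}\,q(\re Z_1/z_0,\dots,\re Z_K/z_0),\\
\Psi&=\sum_v\bigl|z_v^{d-2}(|z_v|^2-z_0^2)\bigr|^2+\sum_{G\in\cG}\bigl|z_0^{d-2}G\bigr|^2.
\end{align*}
Let $f=f_0+\kappa\Psi$ with a constant $\kappa>0$. For a selection $T$, the penalty $\Psi$ vanishes at the points with $z_{v_a}=z_0e^{\ii\theta_a}$ and $z_v=0$ for $v\notin T$. At these points,
\begin{equation}\label{eq:restrict}
f=z_0^{2d}\,q(\cos\theta_1,\dots,\cos\theta_K).
\end{equation}

\begin{lemma}\label{lem:sos}
For sufficiently large $\kappa$, $f$ is a sum of squares of real forms of degree $d$.
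\end{lemma}
\begin{proof}
Suppose this fails for arbitrarily large $\kappa$. The sums of squares form a closed convex cone \cite{BPT13}. So there are linear functionals $E_\kappa$ of norm one on the forms of degree $2d$ that are nonnegative on squares and satisfy $E_\kappa(f_0)+\kappa E_\kappa(\Psi)<0$. A limit point $E\ne0$ is nonnegative on squares and satisfies
\[
E(\Psi)=0,\qquad E(f_0)\le0.
\]
Extend $E$ linearly to complex forms. Let $\cN$ be the space of complex forms $g$ of degree $d$ with $E(|g|^2)=0$. By the Cauchy--Schwarz inequality, $E(gg')=0$ for $g\in\cN$ and every form $g'$ of degree $d$. We say that $E$ \emph{annihilates} a form if it vanishes on all its multiples of degree $2d$.

We claim that, for a form $g$, a linear form $\xi$ and $j\ge1$,
\begin{equation}\label{eq:root}
g\xi^j\in\cN\quad\Longrightarrow\quad E\text{ annihilates }g\xi.
\end{equation}
Let $\zeta$ be any linear form and put $c_i=E(|g\xi^i\zeta^{j-i}|^2)$. For $1\le i<j$, apply the Cauchy--Schwarz inequality to the two factors $g\xi^i\bar\xi\zeta^{j-i-1}$ and $\bar g\bar\xi^{i-1}\zeta\bar\zeta^{j-i}$. This gives $c_i^2\le c_{i+1}c_{i-1}$. From $c_j=0$ we get $c_1=0$, that is, $g\xi\zeta^{j-1}\in\cN$. Powers of linear forms span all forms of a given degree, so \eqref{eq:root} follows.

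Since $E(\Psi)=0$, \eqref{eq:root} shows that $E$ annihilates $z_v(|z_v|^2-z_0^2)$ and $z_0G$ for all $v$ and all $G\in\cG$. As $d\ge4$, this gives
\[
E\bigl(|G|^2|z_v|^{2d-4}\bigr)=E\bigl(|G|^2|z_v|^{2d-6}z_0^2\bigr)=0.
\]
By \eqref{eq:root} again, $E$ annihilates $z_vG$ and $\bar z_vG$. Thus it annihilates the product of $G$ with every variable, and hence it annihilates every $G\in\cG$.

By Theorem \ref{thm:fsp}, $q-\frac12=(\sum_as_a)^2-s_1^2=\sum_jg_j^2$ on the cube, with real multilinear $g_j$ of degree at most $d$. Let $\varepsilon_a$ be independent random signs with means $s_a\in[-1,1]$. Expand $g_j(\varepsilon)=\sum_S\partial_Sg_j(s)\prod_{a\in S}(\varepsilon_a-s_a)$, where $\partial_S=\prod_{a\in S}\partial/\partial s_a$. Squaring and taking expectations gives the polynomial identity
\[
q(s)-\tfrac12=\sum_j\sum_{|S|\le d}\bigl(\partial_Sg_j(s)\bigr)^2\prod_{a\in S}(1-s_a^2).
\]
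Substitute $s_a=\re Z_a/z_0$ and multiply by $z_0^{2d}$. With real forms $g_{j,S}$ of degree $d-|S|$, we obtain
\[
f_0-\tfrac12z_0^{2d}=\sum_{j,S}g_{j,S}^2\prod_{a\in S}\bigl(z_0^2-(\re Z_a)^2\bigr).
\]
The form $z_0^2-|Z_a|^2$ lies in the span of $\cG$. Under $E$, each factor $z_0^2-(\re Z_a)^2$ may therefore be replaced by $(\operatorname{Im}Z_a)^2$. The right-hand side then becomes a sum of squares, and so $E(z_0^{2d})\le2E(f_0)\le0$.

Hence $z_0^d\in\cN$, and $E$ annihilates $z_0$. It follows that $E(|z_v|^{2d})=E(|z_v|^{2d-2}z_0^2)=0$, so $E$ also annihilates all $z_v$ and $\bar z_v$. Thus $E=0$, a contradiction.
\end{proof}

Fix such a $\kappa$, which does not depend on $\Omega$. Let $\cS_{d,\ell}$ be the monomial realization of $f$ whose states are all monomials of degrees $1,\dots,d$ and whose output matrix comes from Lemma \ref{lem:sos}. It is a stable SISO system with $C=0$ and $M\ge0$.

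\begin{lemma}\label{lem:small}
The system $\cS_{d,\ell}$ is equivalent to a stable BQO system of order at most $22d^2\ell$ and resonance length at most $d$.
\end{lemma}
\begin{proof}
Since $|z_0^{d-2}z_v\bar z_w|^2=(z_0^{d-2}|z_v|^2)(z_0^{d-2}|z_w|^2)$, the polynomial $f$ is a quadratic form in
\[
z_0^d,\qquad z_0^{d-1}z_v,\qquad z_0^{d-2}z_v\bar z_v,\qquad z_v^{d-1}\bar z_v,\qquad z_0^2z_v^{d-2}
\]
and their conjugates. Use the nonconstant divisors of these monomials as states. There are $d$ powers of $z_0$. The other divisors have one of the forms $z_0^j|z_v|^2$, $z_0^jz_v$, $z_v^j$, $z_v^j\bar z_v$, $z_0z_v^j$, $z_0^2z_v^j$ with $0\le j<d$, or are conjugates of the last five. The order is thus at most $d+11dK\ell\le22d^2\ell$. All decay rates lie in $\{1,\dots,d\}$, which bounds the resonance length.
\end{proof}

\subsection{Exact reduced models}
\begin{theorem}\label{thm:exact}
Every BQO system with $\hat C=0$ and $\hat M\ge0$ that is equivalent to $\cS_{d,\ell}$ has order at least $\ell^d$. In particular, $\pi(\cS_{d,\ell})\ge\ell^d$.
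\end{theorem}
\begin{proof}
Take $\psi$ from Lemma \ref{lem:subst} and put $g=\hat M^{1/2}\psi$. Then $f=\norm{g}^2$, so $\deg g\le d$. For a selection $T$, set $z_0=1$, $z_{v_a}=s_a\in\{\pm1\}$ and $z_v=0$ for $v\notin T$. By \eqref{eq:restrict}, this represents $q$ as a sum of squares on the cube. Lemma \ref{lem:cube} shows that some monomial of $g$ involves $d$ distinct indices from $T$.

This monomial has degree at most $d$. So it is a product of $d$ factors $z_v$ or $\bar z_v$, where $v$ runs through a set $T'\subseteq T$ of size $d$. By Lemma \ref{lem:subst}, $\hat A$ has an eigenvalue $-d+\ii\Omega\sum_{v\in T'}\pm\omega_v$. This eigenvalue determines $T'$, and $T'$ lies in exactly $\ell^{K-d}$ of the $\ell^K$ selections. Hence $\hat A$ has at least $\ell^d$ distinct eigenvalues.
\end{proof}

Let $\pi_{r,d}$ be the largest value of $\pi(\cS)$ over all stable systems $\cS$ that have semidefinite output, have Gramians $P$ and $Q^S$, and are equivalent to a stable BQO system of order at most $r$ and resonance length at most $d$. The value $\pi_{r,r}$ is the worst case without a restriction on resonances.

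\begin{corollary}\label{cor:main}
For $d\ge4$ and $r\ge22d^2$,
\[
\Bigl\lfloor\frac{r}{22d^2}\Bigr\rfloor^d\le\pi_{r,d}\le\binom{r+d}{d}-1.
\]
Thus $\pi_{r,d}=\Theta(r^d)$ for fixed $d\ge4$. Moreover, $4^{\lfloor\sqrt r/10\rfloor}\le\pi_{r,r}<4^r$ for $r\ge1600$.
\end{corollary}
\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. For the lower bounds, apply Lemma \ref{lem:small} and Theorem \ref{thm:exact}, first with $\ell=\lfloor r/(22d^2)\rfloor$, and then with $\ell=4$ and $d=\lfloor\sqrt r/10\rfloor$.
\end{proof}

\subsection{Approximate reduced models}
We now show that the obstruction persists when an error is allowed. For each selection $T$, consider the input
\[
u_T(t)=1+2\sum_{v\in T}\cos\bigl(\Omega\omega_v(t-1)\bigr)\quad\text{for }0\le t\le1,\qquad u_T(t)=0\quad\text{for }t>1.
\]

\begin{theorem}\label{thm:robust}
Let $\Omega$ be sufficiently large, depending on $d$, $\ell$, $\kappa$ and the $\omega_v$. Consider any BQO system with $\hat C=0$, $\hat M\ge0$ and order $\rho<\ell^{d/2}$, for instance any projection of $\cS_{d,\ell}$ of that order. Then, for at least one input $u_T$, its output $\hat y$ and the output $y$ of $\cS_{d,\ell}$ satisfy
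\[
\norm{y-\hat y}_\infty>\frac{1}{8d^{5/2}}\,\norm{y}_\infty.
\]
\end{theorem}
\begin{proof}
Put $\delta=1/(8d^{5/2})$. Suppose that, along a sequence $\Omega\to\infty$, there are such systems with $\norm{y-\hat y}_\infty\le\delta\norm{y}_\infty$ for all $u_T$. We may assume that they have the same order $\rho$.

We first compute $y$. Let $\varphi(t)=\int_0^{\min(t,1)}e^{-(t-\tau)}d\tau$, which is largest at $t=1$. Integrating \eqref{eq:osc} with the input $u_T$ gives
\[
z_0=\varphi(t),\qquad z_v=\varphi(t)e^{\ii\Omega\omega_v(t-1)}\quad(v\in T),\qquad z_v=0\quad(v\notin T),
\]
up to errors $O(1/\Omega)$ that are uniform in $t\ge0$. Write $\omega_T=(\omega_{v_1},\dots,\omega_{v_K})$ and apply the cosine entrywise. By \eqref{eq:restrict},
\begin{equation}\label{eq:yasym}
y(t)=\varphi(t)^{2d}\,q\bigl(\cos(\Omega(t-1)\omega_T)\bigr)+O(1/\Omega).
\end{equation}
In particular, $\norm{y}_\infty\le\varphi(1)^{2d}K^2+O(1/\Omega)$.

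Next we pass to the limit in the reduced models. For each $T$, consider the samples
\[
\varphi(1)^{-d}\hat M^{1/2}\hat x(1+j/\Omega)\in\R^\rho,\qquad j=0,1,2,\dots.
\]
Their squared norms are $\varphi(1)^{-2d}\hat y(1+j/\Omega)$, so they are bounded uniformly in $j$ and $\Omega$. The input is zero after time one. Hence the samples satisfy the linear recurrence given by the characteristic polynomial of $e^{\hat A/\Omega}$, which is the same for all $T$. Scale this polynomial so that its coefficient vector has norm one.

Along a diagonal subsequence, the polynomials converge to some $\chi\ne0$ with $\deg\chi\le\rho$, and every sample converges. The limits $g_T(j)$ form a bounded solution of the recurrence given by $\chi$. By \eqref{eq:yasym},
\begin{equation}\label{eq:limit}
\bigl|\,\norm{g_T(j)}^2-q(\cos(j\omega_T))\,\bigr|\le\delta K^2\qquad\text{for all }j\ge0.
\end{equation}
Let $\Lambda\subset\R/2\pi\mathbb Z$ be the set of arguments of the roots of $\chi$ on the unit circle. Then $|\Lambda|\le\rho$. Boundedness implies
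\[
g_T(j)=\sum_{\nu\in\Lambda}c_{T,\nu}e^{\ii\nu j}+o(1)\qquad(j\to\infty),\qquad c_{T,\nu}\in\mathbb C^\rho.
\]

Fix $T$. Divide $\Lambda$ into classes, where $\nu$ and $\nu'$ are in the same class if $\nu-\nu'\equiv\beta\cdot\omega_T\pmod{2\pi}$ for some $\beta\in\mathbb Z^K$. By the choice of the $\omega_v$, such a $\beta$ is unique. Choose a representative $\nu_0$ of each class and write $\nu-\nu_0\equiv\beta_\nu\cdot\omega_T$ for its members.

Let $F_R\ge0$ be the product Fej\'er kernel of degree $R$ on the $K$-torus, with mean one. Multiply \eqref{eq:limit} by $F_R(\theta-j\omega_T)$ and take the Ces\`aro mean over $j$. The mean of $e^{\ii\mu j}F_R(\theta-j\omega_T)$ is $\widehat F_R(\beta)e^{\ii\beta\cdot\theta}$ if $\mu\equiv\beta\cdot\omega_T$, and it is zero if there is no such $\beta$. Since $\widehat F_R(\beta)\to1$ as $R\to\infty$, we obtain for every $\theta$
\begin{equation}\label{eq:torus}
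|H(\theta)-q(\cos\theta)|\le\delta K^2<\frac1{2\sqrt d},\qquad
H(\theta)=\sum_{\text{classes }\mathcal C}\Bigl\lVert\sum_{\nu\in\mathcal C}c_{T,\nu}e^{\ii\beta_\nu\cdot\theta}\Bigr\rVert^2.
\end{equation}

For $\theta\in\{0,\pi\}^K$, the function $e^{\ii\beta\cdot\theta}$ is a monomial in $s=\cos\theta$ whose degree is at most the number of nonzero entries of $\beta$. If every $\beta_\nu$ had at most $d-1$ nonzero entries, then \eqref{eq:torus} would contradict Lemma \ref{lem:cube}, after separating real and imaginary parts.

So for every $T$ there are $\nu,\nu'\in\Lambda$ with $\nu-\nu'\equiv\sum_v\beta_v\omega_v$, where the support of the integer vector $(\beta_v)$ lies in $T$ and has at least $d$ elements. The pair $(\nu,\nu')$ determines this support. It therefore serves at most $\ell^{K-d}$ selections. Hence $\rho^2\ge\ell^d$, a contradiction.
\end{proof}

\begin{remark}
For fixed $d$, the tolerance does not depend on $r=22d^2\ell$, and the required order is $\Omega(r^{d/2})$. With $\ell=4$ and $d=\lfloor\sqrt r/10\rfloor$, a tolerance proportional to $r^{-5/4}$ requires order at least $2^{\lfloor\sqrt r/10\rfloor}$. The proofs use compactness and give no explicit values of $\kappa$ and $\Omega$.
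\end{remark}

\section{A lower bound for indefinite outputs}\label{sec:indef}
The proof of Theorem \ref{thm:upper} rests on the absence of cancellation between squares. A single negative square is enough to destroy every bound of this kind.

\begin{theorem}\label{thm:indef}
For every integer $\rho_0\ge1$ there is a stable SISO BQO system $\cS$ of order $72\rho_0^2+38$ with the following properties.
\begin{enumerate}
\item[(a)] Its Gramians exist, $C=0$, and $M$ has rank at most four and at most one negative eigenvalue.
\item[(b)] It is equivalent to a stable BQO system of order $6$.
\item[(c)] Every equivalent BQO system for which $\hat C=0$ and $\hat M$ has at most one negative eigenvalue has order at least $\rho_0$. In particular, $\pi(\cS)\ge\rho_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the filter $\dot\xi=-\xi+u$, $\dot\zeta=-2\zeta+u$. Put $\nu=6\rho_0^2+3$, $\eta=512\cdot16^{-\nu}$, and
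\begin{equation}\label{eq:findef}
f(\xi,\zeta)=\zeta^2\bigl(\zeta-(\xi^2-1)(\xi^2-4)\bigr)+\eta\,\xi^2(4-\xi^2+\zeta).
\end{equation}
This is a quadratic form in $\xi,\xi^2,\zeta,\xi\zeta,\xi^2\zeta,\zeta^2$. It therefore has a monomial realization of order $6$, and (b) holds for every realization of $f$.

To prove (a), let $w(\xi)=16(\xi/2)^{2\nu}$. We check that $f(\xi,w(\xi))\ge0$.
\begin{itemize}
\item For $|\xi|\le1$, the first term in \eqref{eq:findef} is at least $-4w^2\ge-2\eta\xi^2$, and the second is at least $3\eta\xi^2$.
\item For $1\le|\xi|\le2$, both terms are nonnegative.
\item For $|\xi|\ge2$, we have $w\ge\xi^4$, and again both terms are nonnegative.
\end{itemize}
A nonnegative polynomial in one variable is a sum of two squares. So $f(\xi,w(\xi))=g_1(\xi)^2+g_2(\xi)^2$ with $\deg g_i\le3\nu$ and $g_i(0)=0$. Division by $\zeta-w(\xi)$ gives
\[
f=g_1^2+g_2^2+(\zeta-w)g_3,\qquad
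g_3=\zeta^2+\zeta w+w^2-(\zeta+w)(\xi^2-1)(\xi^2-4)+\eta\xi^2.
\]
The polynomials $g_1$, $g_2$, $g_3$ and $\zeta-w$ are combinations of the $12\nu+2=72\rho_0^2+38$ nonconstant monomials $\xi^a\zeta^b$ with $a\le4\nu$ and $b\le2$. A product is a difference of two squares. Hence the resulting monomial realization $\cS$ satisfies (a).

For (c), suppose that such a system has order less than $\rho_0$. Lemma \ref{lem:subst} and diagonalization of $\hat M$ give a real polynomial $g(\xi,\zeta)$ of degree $D<\rho_0$ with
\[
g(0,0)=0,\qquad g^2\ge-f.
\]
Put $\tau=\sqrt\eta$, $J_1=[-\frac12,\frac12]$ and $J_2=[3,4]$. We determine the signs of $g$ over these two intervals.

For $\xi\in J_1$ and $\tau\le|\zeta|\le1$, we have $f\le-\frac{29}{16}\eta+\frac54\eta<0$. So $g$ has no zero on these two rectangles. For $|\zeta|\le1$ we also have $g(0,\zeta)^2\ge3\zeta^2$. Thus zero is a simple root of $g(0,\cdot)$ and its only root in $[-1,1]$. It follows that $D\ge1$ and that $g$ has opposite signs on the two rectangles. On $J_2\times[-1,1]$ we have $f<0$, so $g$ has constant sign there. For all $t\in[\tau,1]$, therefore,
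\begin{equation}\label{eq:signs}
g(\xi,t)g(\xi,-t)<0\quad(\xi\in J_1),\qquad g(\xi,t)g(\xi,-t)>0\quad(\xi\in J_2).
\end{equation}

Write $g=\sum_{j=0}^Dc_j(\xi)\zeta^j$ and $a_j=\max_{[-4,4]}|c_j|$. The function $s\mapsto\max_j(\log a_j+js)$, where the maximum runs over $a_j\ne0$, has at most $D$ breakpoints. Moreover,
\[
\log(1/\tau)=(\nu-\tfrac94)\log4>2D^2\log64.
\]
So there is a $t\in[\tau,1]$ such that $\log t$ has distance more than $D\log64$ from all breakpoints. The slopes are distinct integers. Hence the maximizing index $j$ satisfies $a_jt^j\ge64^Da_it^i$ for all $i\ne j$.

The affine map that takes $J_1$ or $J_2$ to $[-1,1]$ takes $[-4,4]$ into $[-15,15]$. By the extremal property of Chebyshev polynomials, each of the two intervals contains a point $\xi$ with $|c_j(\xi)|\ge30^{-D}a_j$. Since $D\,30^D<64^D$, the term $c_j(\xi)(\pm t)^j$ determines the sign of $g(\xi,\pm t)$ at both points. By \eqref{eq:signs}, $j$ is then both odd and even, a contradiction.
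\end{proof}

\begin{remark}
The parity obstruction in \eqref{eq:signs} is of the kind that prevents disjoint closed semialgebraic sets from being separated by a polynomial, as in Mostowski's example \cite{Mos76}. Here a separating polynomial exists, but its degree grows as $\eta\to0$. Theorem \ref{thm:indef} concerns exact equivalence only; we claim no quantitative error bound for these systems.
\end{remark}

\section{Conclusion}
We compared projection with unrestricted BQO realization. Consider stable systems with existing Gramians and semidefinite output that have a stable realization of order $r$ and resonance length at most $d$. For fixed $d\ge4$, the worst-case order of an exact projection is $\Theta(r^d)$, and BT with the standard Gramians attains this rate. Mixed, truncated or rescaled Gramians cannot improve it, and neither can any other projection. Even a fixed error tolerance, depending only on $d$, can require order $\Omega(r^{d/2})$. With one negative eigenvalue in the output matrix, the order of an exact projection has no bound in terms of $r$.

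To do better, a method must be free to change the output form beyond \eqref{eq:proj}. The lifting to a bilinear system, which \cite{FGP25} sets aside because of its cost, has this freedom. Followed by minimal bilinear realization, it always gives order at most $r(r+3)/2$.

Three questions remain open: the growth of $\pi_{r,r}$ between $2^{\Omega(\sqrt r)}$ and $4^r$, the sharp exponents for $d=2$ and $d=3$, and whether the exponent $d/2$ in Theorem \ref{thm:robust} can be raised to $d$.

\end{document}
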